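# Simpler Algorithms and Hardness for Learning Linear Thresholds from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of learning a linear threshold function (LTF) from bags of feature-vectors when only the label proportion of each bag is known. For bags of size at most 3 consistent with some LTF, Saket (NeurIPS 2022) showed how to satisfy a $(1/12)$-fraction of the bags. His proof uses a semi-definite program with an auxiliary matrix for each pair of vectors, together with a decomposition theorem for the Loewner order.

We give a short proof that needs neither. Our relaxation has one matrix variable, and its constraints are exactly the angle inequalities used in the rounding. It satisfies a $(1/8)$-fraction of the bags. For weakly satisfying bags of size at most $q$, it improves the guarantee from $\Omega(1/q)$ to $\Omega(1/\sqrt q)$.

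We also reprove the accompanying hardness factors, $1/q+o(1)$ in general and $4/9+o(1)$ for $q=2$, against any function of constantly many LTFs. The reduction starts from the basic PCP theorem and uses no parallel repetition, Smooth Label Cover or central limit theorem.

## 1 Introduction

In *learning from label proportions* (LLP), training vectors come in bags, and the learner is told only how many vectors of each bag have label 1. Suppose the labels are given by an unknown LTF, that is, by $\mathsf{pos}(g(\mathbf x))$ where $g$ is affine and $\mathsf{pos}(z)=\mathbb 1_{\{z>0\}}$. How many of these counts can an efficiently computed LTF reproduce?

The main theorem of Saket [15] is that a constant fraction is achievable for bags of size at most 3. The obstacle at size 3 is that the count does not say which pairs of vectors have different labels. We show that a single convex condition captures enough of this missing information, after which the theorem follows from the formula for hyperplane rounding. We also give elementary proofs of the other two theorems of [15].

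### 1.1 Previous Related Work

For bags of size at most 2, Saket [14] relaxed the outer product of the normal vector to a positive semi-definite (psd) matrix and applied the rounding of Goemans and Williamson [7]. The extension in [15] starts from the observation that every vector in a non-monochromatic bag has a partner with the opposite label. We keep this framework and this observation. We remove the auxiliary matrices that encode the partner, the Schur complement argument that analyzes them, and the embedding of monochromatic bags into an orthant.

The hardness proof of [15] combines Smooth Label Cover, folding over a subspace [12], and a dictatorship test analyzed by the one-dimensional and multi-dimensional Berry–Esseen theorems. We keep the folding, the aim of making the predicted labels in a bag nearly i.i.d., and the mixtures of label proportions. The test and the source of hardness are replaced. Precedents for the ideas in the replacements are given in Sec. 1.5.

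Later work treats LTFs under distributional assumptions [4] and Boolean concept classes [9]. We know of no proofs of the theorems of [15] other than the original ones.

### 1.2 Problem Definition

An instance of LLP-LTF$[q]$ is a list of $m$ pairs $(B,\sigma_B)$, with repetitions allowed. Each *bag* $B$ is a set of at most $q$ rational vectors, and $\sigma_B\in\{0,1/|B|,\dots,1\}$. The bag is *monochromatic* if $\sigma_B\in\{0,1\}$.

A $\{0,1\}$-valued function $F$ *satisfies* $B$ if its average over $B$ is $\sigma_B$, and *splits* $B$ if it is not constant on $B$. It *weakly satisfies* a monochromatic bag by satisfying it, and any other bag by splitting it. The instance is *(weakly) satisfiable* if some LTF (weakly) satisfies every bag.

### 1.3 Our Results

The theorems are numbered as in [15].

**Theorem 1.1.** *Consider a satisfiable* LLP-LTF$[3]$ *instance with $m_0$ monochromatic bags of size at most 2, $m_1$ non-monochromatic bags of size 2, $m_2$ monochromatic bags of size 3 and $m_3$ non-monochromatic bags of size 3. In randomized polynomial time one can find an LTF whose expected number of satisfied bags is at least*
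$$\frac{m_0}{4}+\frac{m_1}{2}+\frac{m_2}{8}+\frac{3m_3}{16}\ \ge\ \frac m8 .$$

The bound in [15] has the same first three terms, and $m_3/12$ as the last.

**Theorem 1.2.** *Fix integers $q\ge2$, $\ell\ge1$ and a constant $\zeta>0$. Given a satisfiable* LLP-LTF$[q]$ *instance, it is NP-hard to find a Boolean function of $\ell$ LTFs satisfying more than a $(1/q+\zeta)$-fraction of the bags. For $q=2$ the same holds with $4/9+\zeta$.*

**Theorem 1.3.** *Given a weakly satisfiable* LLP-LTF$[q]$ *instance, one can find in randomized polynomial time an LTF that weakly satisfies at least $m/(2\pi\sqrt q)$ bags in expectation.*

Here the bound in [15] is $\Omega(m/q)$.

### 1.4 Overview of the Algorithm

We look for an inner product in which each non-monochromatic bag spans large angles. If two vectors $\mathbf x,\mathbf y$ make an obtuse angle, then subtracting a positive multiple of $\mathbf y$ cannot shorten $\mathbf x$. In a bag $\{\mathbf x,\mathbf y,\mathbf z\}$ we do not know whether $\mathbf y$ or $\mathbf z$ should make an obtuse angle with $\mathbf x$. In either case, however,
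$$\|\mathbf x-\lambda\mathbf y\|^2+\|\mathbf x-\mu\mathbf z\|^2\ge\|\mathbf x\|^2\qquad\text{for all }\lambda,\mu\ge0 .$$
These inequalities are linear in the inner product, so we can impose them. Minimizing over $\lambda,\mu$ shows that the two angles at $\mathbf x$ sum to at least $\pi/2$, which is all the rounding needs.

### 1.5 Overview of Hardness for LLP-LTF[q]

Our test fills a matrix with $q$ rows with independent random powers of a large number. It keeps the $r$ largest entries of each column and erases the others. The rows form the bag, so each coordinate is positive on exactly $r$ of them. A linear form applied to a row is dominated by a single term. If the form has many coefficients of comparable size, that term is unlikely to have been erased. The form then labels the bag as it would label the original, independent rows. Random orders of magnitude were used in a different test for threshold functions by Diakonikolas, O'Donnell, Servedio and Wu [5].

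To force many comparable coefficients, we fold over the Sherali–Adams equations [16] of a 3-CNF formula, without non-negativity. Suppose a few assignments dominate a solution on a long random tuple of clauses. By symmetry, the last clause is rarely needed to tell them apart. If the formula is far from satisfiable, it is needed with constant probability. So such tuples are rare. This argument is in the spirit of Feige and Kilian's conditioning on random coordinates [6] and of Khot's smoothness [11]. Its counting step is a weak form of Bondy's theorem [3].

**Organization of the paper.** Sec. 2 lists the standard tools we use. Sec. 3 contains the whole proof of Theorem 1.1. Sec. 4 derives Theorem 1.2 from a reduction that is given and analyzed in Appendices A–C. Theorem 1.3 is proved in Appendix D.

## 2 Preliminaries

For a positive definite matrix $\mathbf R$, write $\langle\mathbf x,\mathbf y\rangle_{\mathbf R}=\mathbf x^{\mathsf T}\mathbf R\mathbf y$. Let $\|\cdot\|_{\mathbf R}$ be the associated norm, and $\theta_{\mathbf{xy}}\in[0,\pi]$ the associated angle between non-zero vectors. As in [14, 15], Gaussian sampling is treated as exact.

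**Fact 2.1** (Hyperplane rounding [7]). *Let $\mathbf w\sim N(\mathbf 0,\mathbf R)$ and $\mathbf x,\mathbf y\ne\mathbf 0$. Then $\langle\mathbf w,\mathbf x\rangle$ and $\langle\mathbf w,\mathbf y\rangle$ are almost surely non-zero, and have opposite signs with probability $\theta_{\mathbf{xy}}/\pi$.*

**Fact 2.2** (Ellipsoid method [8, Ch. 3]). *Let a convex set $\mathcal P\subseteq\mathbb R^D$ contain a ball of radius $2^{-b}$ within distance $2^b$ of the origin. Suppose a polynomial time oracle, given a rational point, either confirms that it is in $\mathcal P$ or returns a closed halfspace containing $\mathcal P$ whose interior misses the point. Then a point of $\mathcal P$ can be found in time polynomial in $D$, $b$ and the size of the oracle's data.*

**Fact 2.3** (PCP theorem [1, 2]). *For some constant $\eta\in(0,1)$, it is NP-hard to distinguish satisfiable 3-CNF formulas (YES) from those in which every assignment falsifies at least an $\eta$-fraction of the clauses (NO).*

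## 3 Algorithm for LLP-LTF[3]

### 3.1 Convex Relaxation

Append a coordinate 1 to every feature-vector. The vectors are then non-zero, and LTFs take the form $\mathsf{pos}(\langle\mathbf w,\mathbf x\rangle)$. Let $\mathcal P$ be the convex set of symmetric positive definite matrices $\mathbf R$ satisfying the following linear constraints.

* For each monochromatic bag $B$ and all $\mathbf x,\mathbf y\in B$:
$$\langle\mathbf x,\mathbf y\rangle_{\mathbf R}\ge0. \tag{1}$$
* For each non-monochromatic bag $B$, each $\mathbf x\in B$ and all reals $\lambda_{\mathbf y}\ge0$:
$$\sum_{\mathbf y\in B\setminus\{\mathbf x\}}\|\mathbf x-\lambda_{\mathbf y}\mathbf y\|_{\mathbf R}^2\ \ge\ \|\mathbf x\|_{\mathbf R}^2. \tag{2}$$

Each summand in (2) is minimized at $\lambda^*_{\mathbf y}=\max\{0,\langle\mathbf x,\mathbf y\rangle_{\mathbf R}/\|\mathbf y\|^2_{\mathbf R}\}$. Its value there is $\|\mathbf x\|_{\mathbf R}^2\sin^2\phi_{\mathbf{xy}}$, where $\phi_{\mathbf{xy}}:=\min\{\theta_{\mathbf{xy}},\pi/2\}$. So (2) says precisely that
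$$\sum_{\mathbf y\in B\setminus\{\mathbf x\}}\sin^2\phi_{\mathbf{xy}}\ \ge\ 1. \tag{3}$$

**Lemma 3.1.** *For a weakly satisfiable instance with bags of any size, some $\mathbf R\in\mathcal P$ can be found in polynomial time.*

*Proof.* Take a weakly satisfying LTF. After lowering its constant term slightly and rescaling, its coefficient vector $\mathbf v$ has $\langle\mathbf v,\mathbf x\rangle\ge1$ on the vectors labeled 1 and $\langle\mathbf v,\mathbf x\rangle\le-1$ on the rest. These are linear inequalities, so we may take $\mathbf v$ to have polynomial bit length.

Let $\rho=\max_{\mathbf x}\|\mathbf x\|_2^2$, and consider any $\mathbf R=\mathbf v\mathbf v^{\mathsf T}+\mathbf E$ with $\mathbf 0\prec\mathbf E\prec\mathbf I/\rho$. Since $|\mathbf x^{\mathsf T}\mathbf E\mathbf y|<1$, the product $\langle\mathbf x,\mathbf y\rangle_{\mathbf R}$ is positive when the two labels agree and negative otherwise. Hence (1) holds. So does (2), because the summand of a vector $\mathbf y$ labeled differently from $\mathbf x$ is already at least $\|\mathbf x\|^2_{\mathbf R}$. Thus $\mathcal P$ contains a ball as required by Fact 2.2.

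For the oracle, Gaussian elimination either confirms $\mathbf R\succ\mathbf 0$ or finds $\mathbf u\neq\mathbf 0$ with $\mathbf u^{\mathsf T}\mathbf R\mathbf u\le0$. In the first case it remains to check (1), and to check (2) at the rational minimizers $\lambda^*_{\mathbf y}$. Any failed check supplies the halfspace. $\square$

### 3.2 Algorithm and Analysis

> **Algorithm $\mathcal A$.** Find $\mathbf R\in\mathcal P$, sample $\mathbf w\sim N(\mathbf 0,\mathbf R)$, and output $\mathsf{pos}(\langle\mathbf w,\cdot\rangle)$.

**Proof of Theorem 1.1.** By Fact 2.1, a pair is split with probability $\theta_{\mathbf{xy}}/\pi$. A split triple contains exactly two split pairs, and an unsplit triple contains none. This gives the identity, familiar from set splitting [10],
$$\Pr[\{\mathbf x,\mathbf y,\mathbf z\}\text{ is split}]=\frac{\theta_{\mathbf{xy}}+\theta_{\mathbf{yz}}+\theta_{\mathbf{xz}}}{2\pi}. \tag{4}$$

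*Case: $B$ monochromatic.* By (1), all angles are at most $\pi/2$. So $B$ is unsplit with probability at least $1/2$ if $|B|\le2$, and at least $1/4$ if $|B|=3$.

*Case: $B$ non-monochromatic.* If $|B|=2$, then (3) gives $\theta_{\mathbf{xy}}\ge\pi/2$. So $B$ is split, and hence satisfied, with probability at least $1/2$. If $|B|=3$, then (3) gives $\sin\phi_{\mathbf{xy}}\ge\cos\phi_{\mathbf{xz}}$, and therefore $\theta_{\mathbf{xy}}+\theta_{\mathbf{xz}}\ge\pi/2$. Summing over the three choices of $\mathbf x$ shows that the three angles total at least $3\pi/4$. By (4), $B$ is split with probability at least $3/8$.

Almost surely, an unsplit monochromatic bag or a split non-monochromatic triple is satisfied by exactly one of $\mathbf w$ and $-\mathbf w$. These two vectors have the same distribution. The four types of bags are therefore satisfied with probabilities at least $1/4$, $1/2$, $1/8$ and $3/16$, respectively. $\square$

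## 4 Hardness Result

We prove the general gap statement of [15, Theorem 4.1].

**Theorem 4.1.** *Fix $q\ge2$, $\ell\ge1$, $\zeta\in(0,1)$ and non-negative rationals $p_1,\dots,p_q$ with sum 1. Let*
$$\Delta:=\max_{\gamma\in[0,1]}\ \sum_{r=1}^qp_r\binom qr\gamma^r(1-\gamma)^{q-r}.$$
*Consider instances whose bags have size $q$, with a $p_r$-fraction having label proportion $r/q$. It is NP-hard to distinguish the following cases.*

YES Case. *Some LTF satisfies every bag.*

NO Case. *No Boolean function of $\ell$ LTFs satisfies more than a $(\Delta+\zeta)$-fraction of the bags.*

**Proof of Theorem 1.2.** If every $p_r=1/q$, then $\Delta\le1/q$ by the binomial theorem. For $q=2$ take $(p_1,p_2)=(2/3,1/3)$. The sum defining $\Delta$ is then $4\gamma/3-\gamma^2=4/9-(\gamma-2/3)^2\le4/9$. $\square$

## 5 Conclusions

Both algorithmic results of [15] follow, with better bounds, from the single convex condition (3). Its hardness result follows from the PCP theorem by elementary probability. We have not optimized running times: the algorithm uses the ellipsoid method, and the constants in the reduction are large. Exactly satisfying a constant fraction of bags of size 4 remains beyond this method, since splitting such a bag does not determine its count up to complementation.

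## A Proof of Theorem 4.1

Let $\Psi$ be a formula from Fact 2.3. The reduction uses the constants
$$K=\lceil4q^2\ell/\zeta\rceil,\qquad t=\lceil6K^2/\eta\rceil,\qquad M=8^t,\qquad N=2M^K,\qquad L=KM^2,$$
and the following dictatorship test (see [13, Ch. 7] for the general notion).

> **Test $D^r$**, for $r\in[q]$ and a set of at most $M$ columns. For each row $j\in[q]$ and each column $i$, sample $e_{ji}\in[L]$ independently and uniformly, and set $Y_{ji}=N^{e_{ji}}$. Obtain $\mathbf X$ from $\mathbf Y$ by keeping the $r$ largest entries of each column, breaking ties by row index, and setting the others to 0.

We write $\mathbf X_j$ and $\mathbf Y_j$ for the rows.

### A.1 Folding and Final Instance

Consider real functions $c$ on the partial assignments $\alpha$ to at most $3t$ variables of $\Psi$. Let $W$ be the linear space of those satisfying:

* $c(\alpha)=c(\alpha,v\mapsto0)+c(\alpha,v\mapsto1)$ whenever $\alpha$ assigns fewer than $3t$ variables and does not assign $v$;
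* $c(\alpha)=0$ whenever $\alpha$ sets all literals of some clause to false.

A rational basis $c^1,\dots,c^d$ of $W$ can be computed in polynomial time. For a set $S$ of at most $3t$ variables, let $c_S=(c(\alpha))_{\alpha\in\{0,1\}^S}$, a vector with at most $M$ entries. If $S'\subseteq S$, each entry of $c_{S'}$ is the sum of the entries of $c_S$ that extend it. A tuple $T$ of clauses also stands for its set of variables.

A random bag is generated as follows.

1. Sample a tuple $T$ of $t$ independent uniform clauses, and sample $r$ with probability $p_r$.
2. Sample $(\mathbf X,\mathbf Y)$ from $D^r$, with columns indexed by $\{0,1\}^T$.
3. Sample independent uniform *tags* $z_1,\dots,z_q\in[L]$.
4. Output the label proportion $r/q$ and the vectors
$$\mathbf x_j=\big(\langle c^1_T,\mathbf X_j\rangle,\dots,\langle c^d_T,\mathbf X_j\rangle,\ z_j\big),\qquad j\in[q].$$

The tags serve only to make the $q$ vectors distinct. The instance lists the outcomes with distinct tags, with multiplicities proportional to their probabilities. Given $T$, these probabilities have a constant common denominator, so the list has polynomial size. Exactly a $p_r$-fraction of its bags have label proportion $r/q$.

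An affine function on $\mathbb R^{d+1}$ takes at $\mathbf x_j$ the value
$$\langle c_T,\mathbf X_j\rangle+az_j+b \tag{5}$$
for some fixed $c\in W$ and $a,b\in\mathbb R$. Every such triple $(c,a,b)$ arises in this way.

### A.2 Proof of YES Case

Fix a satisfying assignment of $\Psi$. Let $c(\alpha)=1$ if $\alpha$ agrees with it, and $c(\alpha)=0$ otherwise. Then $c\in W$, and each $c_T$ is a coordinate vector. With $a=b=0$, the values (5) form one column of $\mathbf X$, so exactly $r$ of them are positive. Every bag is satisfied.

### A.3 Proof of NO Case

Call a vector $\mathbf u$ with at most $M$ entries *flat* if $\mathbf u=\mathbf 0$, or if at least $K$ of its entries satisfy $|u_i|\ge M^{-K}\|\mathbf u\|_\infty$. The next two lemmas are proved in Appendices B and C.

**Lemma A.1.** *If $\Psi$ is a NO formula and $c\in W$, then $c_T$ is flat with probability at least $1-1/K$.*

**Lemma A.2.** *For flat $\mathbf u$, any $b\in\mathbb R$ and any $j,r\in[q]$,*
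$$\Pr_{D^r}\big[\mathsf{pos}(\langle\mathbf u,\mathbf X_j\rangle+b)\ne\mathsf{pos}(\langle\mathbf u,\mathbf Y_j\rangle+b)\big]\le2q/K .$$

Let $F$ be a Boolean function of $\ell$ LTFs, and run Steps 1–4 without conditioning on the tags. Define $\mathbf y_j$ like $\mathbf x_j$, with $\mathbf Y_j$ in place of $\mathbf X_j$.

By Lemma A.1, the vectors $c_T$ of all $\ell$ LTFs are flat except with probability $\ell/K$. Fix such a $T$, together with $r$ and the tags. Apply Lemma A.2 to each LTF and each $j$, with constant term $az_j+b$. Altogether,
$$\Pr[F(\mathbf x_j)\neq F(\mathbf y_j)\text{ for some }j]\le\ell/K+2q^2\ell/K .$$

Given only $T$, the vectors $\mathbf y_1,\dots,\mathbf y_q$ are i.i.d. and independent of $r$. So $\sum_jF(\mathbf y_j)$ is binomial and independent of $r$, and it equals $r$ with probability at most $\Delta$.

Conditioning on distinct tags changes any probability by at most $q^2/L\le q^2/K$. Hence $F$ satisfies at most a fraction $\Delta+4q^2\ell/K\le\Delta+\zeta$ of the bags. $\square$

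## B Proof of Lemma A.1

Call a vector *$k$-heavy* if it has $k$ entries, its *head*, each larger in absolute value than the $\ell_1$-norm of the remaining entries, its *tail*. The head is unique and its entries are non-zero.

A non-zero vector with at most $M$ entries that is $k$-heavy for no $k\in[K]$ is flat. Indeed, its sorted absolute values satisfy $a_k\le\sum_{i>k}a_i\le Ma_{k+1}$ for $k\in[K]$. So it suffices to fix $k\in[K]$ and show that $c_T$ is $k$-heavy with probability at most $1/K^2$.

We use one observation.

> $(*)$ If $c_S$ is $k$-heavy and its head assignments have distinct restrictions to $S'\subseteq S$, then $c_{S'}$ is $k$-heavy, with these restrictions as its head.

To see this, let $\tau$ be the $\ell_1$-norm of the tail of $c_S$. Suppose a head entry is merged with tail entries of $\ell_1$-norm $\tau'$. The result has absolute value greater than $\tau-\tau'$, while the new tail has $\ell_1$-norm at most $\tau-\tau'$.

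For $s\le t$, let $h_s$ be the probability that $c_{(C_1,\dots,C_s)}$ is $k$-heavy, where the $C_i$ are independent uniform clauses. Call the tuple *stable* if this vector is $k$-heavy and its head assignments remain distinct on $(C_1,\dots,C_{s-1})$. We claim that, for $2\le s\le t$,
$$(1-k^2/s)\,h_s\ \le\ \Pr[\text{stable}]\ \le\ (1-\eta)\,h_{s-1}. \tag{6}$$

*Lower bound.* Take a tuple whose vector is $k$-heavy. For each pair of head assignments, mark one position whose clause contains a variable on which they differ. Deleting an unmarked position keeps the head assignments distinct. So there are at most $k^2$ positions whose deletion merges two of them. By symmetry, the last position is one of these with conditional probability at most $k^2/s$.

*Upper bound.* Fix $U=(C_1,\dots,C_{s-1})$. By $(*)$, no extension of $U$ is stable unless $c_U$ is $k$-heavy. In that case fix $\alpha$ in its head. Extend $\alpha$ to a total assignment $A$ by giving each remaining variable $v$ a value $A(v)$ that maximizes $|c(\alpha,v\mapsto A(v))|$. Note that $A$ does not depend on $C_s$.

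Suppose $(U,C_s)$ is stable. By $(*)$, exactly one of its head assignments $\beta$ extends $\alpha$. Since $c(\beta)\ne0$, the assignment $\beta$ satisfies $C_s$. For each variable $v$ of $C_s$ outside $U$, apply $(*)$ with $S'=U\cup\{v\}$. Of the two extensions of $\alpha$ to $S'$, only the one agreeing with $\beta$ lies in the head, so $A(v)=\beta(v)$. Thus $A$ satisfies $C_s$. This holds for at most a $(1-\eta)$-fraction of the clauses, which proves (6).

For $s\ge2K^2/\eta$, (6) gives
$$h_s\le\frac{1-\eta}{1-\eta/2}\,h_{s-1}\le(1-\eta/2)\,h_{s-1}.$$
There are at least $4K^2/\eta$ such values $s\le t$. Hence $h_t\le e^{-2K^2}\le1/K^2$. $\square$

## C Dictatorship Test Soundness: Proof of Lemma A.2

Assume $\mathbf u\ne\mathbf 0$, since otherwise the two values coincide. The sum $b+\sum_iu_iY_{ji}$ has at most $M+1$ terms, and $b+\langle\mathbf u,\mathbf X_j\rangle$ is obtained by erasing some terms other than $b$.

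*One term dominates.* Take two non-zero terms. The ratio of their absolute values lies in $(1/N,N)$ with probability at most $2/L$: once one term is fixed, this confines the random exponent of the other to at most two values. There are at most $M^2$ pairs. So, except with probability $2M^2/L=2/K$, the term of largest absolute value is at least $N>M$ times as large as each other term. It then determines the sign of every sub-sum containing it.

*That term survives.* The term $b$ is never erased. Let $i^*$ be the first index maximizing $|u_i|Y_{ji}$, and let $I$ be a set of $K$ indices witnessing flatness. We have
$$e_{ji^*}\ge\max_{i\in I}e_{ji},$$
because $e_{ji}>e_{ji^*}$ with $i\in I$ would give $|u_i|Y_{ji}\ge M^{-K}N\,|u_{i^*}|Y_{ji^*}=2|u_{i^*}|Y_{ji^*}$.

Since $r\ge1$, the entry $(j,i^*)$ is erased only if some other row $j'$ has $e_{j'i^*}\ge\max_{i\in I}e_{ji}$. The index $i^*$ depends only on row $j$, so $e_{j'i^*}$ is uniform and independent of that row. By symmetry it exceeds this maximum with probability at most $1/(K+1)$, and it equals the maximum with probability $1/L$. Each of the $q-1$ other rows therefore contributes at most $2/K$.

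The total failure probability is at most $2/K+2(q-1)/K=2q/K$. $\square$

## D Proof of Theorem 1.3: Weakly Satisfying LLP-LTF[q]

If at least half of the bags are monochromatic, the labels of their vectors are known, and linear programming finds an LTF satisfying all of these bags.

Otherwise run $\mathcal A$, as Lemma 3.1 permits. By (3), each non-monochromatic bag contains a pair with
$$\theta_{\mathbf{xy}}\ge\sin\phi_{\mathbf{xy}}\ge1/\sqrt{q-1}.$$
By Fact 2.1, each of these bags is split with probability at least $1/(\pi\sqrt q)$, and there are at least $m/2$ of them. $\square$
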